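# Collapse and Almost Global Convergence in Bearing-Only Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the leaderless bearing-only gradient controller, with unit gains and undirected sensing, for $n\ge3$ agents in dimension $d\ge2$. Its Lyapunov function vanishes on the desired shape, but also when all agents occupy one point, and we ask when the second outcome can be neglected. For the complete graph and any non-collinear target, we prove that almost every solution is free of collisions and converges to the desired shape. For every 2-connected graph that is neither complete nor a cycle, we construct an open set of targets for which an open set of initial conditions collapses to a point in finite time. Hence, among the graphs that admit a rigid formation in the plane, only the complete ones give almost global convergence for every rigid target. The same holds for $d\ge3$, except that the cycles of length $4,\dots,d+1$ are left undecided.

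## I. INTRODUCTION

In bearing-only formation control, agents that see the directions to their neighbors, but not the distances, must reach a prescribed shape. Two controllers are standard for undirected graphs. The projection law of Zhao and Zelazo [3] preserves the scale of the formation. The gradient law of Tron et al. [2] moves each agent along the sum of its bearing errors, and shrinks the formation as it corrects it.

Karimian and Tron [1] analyzed the Filippov solutions of the gradient law side by side with a bearing-only consensus law. The two laws differ only by a constant term, and the consensus law brings all agents to one point in finite time. This raises a question: can the formation controller also end in a rendezvous, other than from exceptional initial conditions?

***Paper motivation.*** The convergence proofs in [1], [2] show that solutions approach the zero set of a potential. This set contains the collapsed configuration, so the conclusion in [1, Sec. IV-A] that the limit is similar to the target needs a further argument. The possible loss of scale has been noticed before, and the usual remedy is to add leaders or distance measurements [2], [4]. Collisions are handled by extra control terms [2], or are excluded by assumption or by sufficient conditions on the initial state, as in [5] and recently [6]. We know of no result that says whether the initial conditions leading to collapse or collision form a null set.

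***Paper contributions.*** We consider single integrators with a common reference frame, unit gains and no leaders, and show that the answer depends on the graph.

- On a complete graph with a non-collinear target, almost every solution avoids all collisions and converges to a formation similar to the target (Theorem 1).
- On every other connected graph, an open set of targets has an open set of colliding solutions (Proposition 3).
- On every 2-connected graph that is neither complete nor a cycle, an open set of targets has an open set of collapsing solutions. With targets chosen accordingly, the initial bearing errors can be arbitrarily small (Theorem 2).

The main step for Theorem 1 is an inequality for finite metric spaces (Proposition 1). It implies that every self-similar shrinking of a group of distinct agents is unstable.

Several tools are borrowed. The monotone Rayleigh quotient and the link between extinction and nonlinear eigenvectors appear in Bungert and Burger [7], for even homogeneous potentials. Blowing up a collision is classical in celestial mechanics [8]. The covering argument for unstable equilibria follows [9], and our Möbius test functions are in the spirit of Hersch [10].

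## II. NOTATION AND PRELIMINARIES

### A. General notation

Throughout, $n\ge3$ and $d\ge2$. A configuration is $x=\operatorname{stack}(x_1,\dots,x_n)\in\mathbb R^{nd}$, and $\bar x_{\mathcal S}$ is the centroid of the agents in a set $\mathcal S$. We write $d_{ij}=\|x_j-x_i\|$, and $u_{ij}=(x_j-x_i)/d_{ij}$ when $d_{ij}>0$. For a unit vector $u$, let $P(u)=I-uu^{\mathsf T}$.

The configurations with pairwise distinct points form the open set $\Omega$. Those with all points equal form the subspace $\mathcal J$. The unit sphere of $\mathcal J^\perp$ is $\mathbb S$.

### B. Graphs, formations and rigidity

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and connected, with neighbor sets $\mathcal N_i$ and induced subgraphs $\mathcal G[\mathcal S]$. A graph is *2-connected* if it has at least three vertices and stays connected when any one is removed.

A *target* is a configuration $x^*\in\Omega$, with distances $d^*_{ij}$ and bearings $u^*_{ij}$. A configuration is *similar* to $x^*$ if it is a translate of $sx^*$ with $s>0$. The target is *rigid* if every configuration with the same bearings on $\mathcal E$ is similar to it. Equivalently, the equations $P(u^*_{ij})(y_j-y_i)=0$, $\{i,j\}\in\mathcal E$, have no solutions besides $\mathcal J+\mathbb Rx^*$ [3].

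We use four standard facts.

- Rigidity is a rank condition. If one target on $\mathcal G$ is rigid, then almost all are [11].
- A graph with a rigid target is 2-connected, since one side of a cut vertex can be scaled separately.
- A cycle with a rigid target has $n\le d+1$, since rigidity requires $(d-1)n\ge dn-d-1$.
- On a complete graph, the rigid targets are exactly the non-collinear ones.

### C. The controller and its solutions

The controller of [1], [2] is
$$\dot x_i=\sum_{j\in\mathcal N_i}(u_{ij}-u^*_{ij}). \tag{1}$$
It is the gradient descent of
$$\psi(x)=\sum_{\{i,j\}\in\mathcal E}\big(d_{ij}-u_{ij}^{*\mathsf T}(x_j-x_i)\big)=\varphi(x)-b^{\mathsf T}x, \tag{2}$$
where $\varphi=\sum_{\mathcal E}d_{ij}$ is the consensus potential of [1] and $b_i=\sum_{j\in\mathcal N_i}u^*_{ji}$. The function $\psi$ is nonnegative, convex and positively homogeneous of degree one.

The Filippov solutions of (1) are the solutions of $\dot x\in-\partial\psi(x)$ [12]. They exist for all $t\ge0$ and are unique, and the distance between two of them never increases. They satisfy $\frac{d}{dt}\psi=-\|\dot x\|^2$ almost everywhere [13]. By homogeneity, for almost every $t$,
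$$-\dot x^{\mathsf T}x=\psi(x),\qquad -\dot x^{\mathsf T}y\le\psi(y)\quad\text{for all }y. \tag{3}$$
Speeds are bounded and the centroid is constant.

A solution *collides* if it leaves $\Omega$, and *collapses* if it reaches $\mathcal J$ in finite time. The controller *converges almost globally* if, for Lebesgue almost every initial condition, the solution converges to a configuration similar to $x^*$.

**Lemma 1.** *Let $x^*$ and $x(0)$ have centroid zero.*

1. *While $x\ne0$, the quotient $\psi(x)/\|x\|$ is non-increasing and equals $-\frac{d}{dt}\|x\|$.*
2. *If $x^*$ is rigid, then either $x(t)\to sx^*$ with $s>0$, or $x$ collapses at some time $t_c$. In the second case $\|x(t)\|\ge\kappa(t_c-t)$ for $t\le t_c$, with $\kappa>0$.*

*Proof.* By (3), $\frac{d}{dt}\|x\|=-\psi/\|x\|$. As in [7], the Cauchy–Schwarz inequality gives
$$\frac{d}{dt}\frac{\psi}{\|x\|}=\frac{(\dot x^{\mathsf T}x)^2-\|\dot x\|^2\|x\|^2}{\|x\|^3}\le0 .$$

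For a rigid target, the zeros of $\psi$ in $\mathcal J^\perp$ are the points $sx^*$ with $s\ge0$. Therefore $\kappa=\min\{\psi(y):y\in\mathbb S,\ y^{\mathsf T}x^*\le0\}$ is positive. Taking $y=x^*$ in (3) shows that $x^{\mathsf T}x^*$ is non-decreasing.

If $x^{\mathsf T}x^*$ never becomes positive, then $\|x\|$ decreases at rate at least $\kappa$ until it vanishes. Otherwise, note that $x$ is bounded and $\int_0^\infty\psi\,dt\le\|x(0)\|^2/2$. So $x$ accumulates at a point $sx^*$, and $s>0$. This point is a constant solution, so the distance to it is non-increasing and tends to zero. ∎

## III. COMPLETE GRAPHS

In this section $\mathcal G$ is complete and $x^*$ is not collinear. We will show that a group of agents about to collide shrinks along a self-similar profile, and that every such profile is unstable. The instability comes from a statement about metric spaces, which we prove first.

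### A. An inequality for finite metric spaces

Let $\delta$ be a metric on $\{1,\dots,m\}$, $m\ge2$. We study the consequences of the spectral condition
$$\sum_{i<j}\frac{(g_i-g_j)^2}{\delta_{ij}}\ \ge\ \sum_{i<j}(g_i-g_j)^2\qquad\text{for all }g\in\mathbb R^m. \tag{4}$$
It does not bound the distances by 1, but it limits how widely they can spread. We begin with a lemma on real random variables, whose first part is a form of Glasser's inequality [14].

**Lemma 2.** *Let $Z$ take finitely many real values, with mean $\mu$ and non-decreasing quantile function $Q$ on $(0,1)$. Suppose that, for an independent copy $Z'$,*
$$\mathbb E(Z-Z')^2\le\mathbb E|Z-Z'|. \tag{5}$$

1. *$\operatorname{Var}Z\le\frac13$.*
2. *If $Z>0$, then $\operatorname{Var}Z\le\mu-\frac89\,\mu^3/\mathbb EZ^2$.*
3. *If $|\mu-1|\le0.43$, then $\int_B|Q-1|\,ds<|B|$ for every $B\subset(0,1)$ of measure $|B|\ge\frac12$.*

*Proof.* Since $\frac12\mathbb E|Z-Z'|=\int_0^1(2s-1)Q\,ds$, condition (5) says that $\operatorname{Var}Z\le\int(2s-1)Q\,ds$. Completing the square, we get
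$$Q(s)=\mu+(s-\tfrac12)+\eta(s),\qquad \int\eta=0,\qquad\int\eta^2\le\tfrac1{12}. \tag{6}$$
As $\int(s-\frac12)^2=\frac1{12}$, part 1 follows from the triangle inequality.

For part 2, write the condition as $\operatorname{Var}Z\le\mu-2\int(1-s)Q$. For $p>0$ we have $1-s\ge p-(p-1+s)_+$. The Cauchy–Schwarz inequality then gives
$$\int(1-s)Q\ \ge\ p\mu-\sqrt{p^3\,\mathbb EZ^2/3}.$$
For $p=4\mu^2/(3\,\mathbb EZ^2)$, the right side equals $\frac49\mu^3/\mathbb EZ^2$.

For part 3, we may assume $|B|=\frac12$, by keeping the part of $B$ where $|Q-1|$ is largest. Let $\chi$ vanish off $B$. On $B$, let it be $+1$ where $Q\ge1$ and $-1$ elsewhere. With $c=\int\chi$, the sets $\{\chi=\pm1\}$ have measures $p_\pm=\frac14\pm\frac c2$. Therefore
$$\int\chi\,(s-\tfrac12)\le\tfrac12p_+(1-p_+)+\tfrac12p_-(1-p_-)=\tfrac3{16}-\tfrac{c^2}4,$$
$$\int\chi\eta=\int(\chi-c)\eta\le\tfrac14\int(\chi-c)^2+\int\eta^2\le\tfrac18-\tfrac{c^2}4+\tfrac1{12}.$$
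Adding these and using (6),
$$\int_B|Q-1|\le\tfrac{19}{48}+c(\mu-1)-\tfrac{c^2}2\le\tfrac{19}{48}+\tfrac12(0.43)^2<\tfrac12 .\qquad∎$$

Next we show that (4) excludes distant outliers, however few they are. The mean of a function $f$ on $\{1,\dots,m\}$ is denoted by $\mathbb Ef$.

**Lemma 3.** *If (4) holds and $|f_i-f_j|\le\delta_{ij}$ for all $i,j$, then $\max f-\mathbb Ef<1.43$.*

*Proof.* For $z>\max f$, put $r_i=z-f_i$ and $M_k=\mathbb E\,r^{-k}$. Applying (4) to $g=1/r$ gives
$$\sum_{i<j}\frac{(r_i-r_j)^2}{r_i^2r_j^2}\le\sum_{i<j}\frac{|r_i-r_j|}{r_i^2r_j^2}.$$
Thus (5) holds for the variable $Z$ that takes the value $r_i$ with probability proportional to $r_i^{-2}$.

Set $h=1/M_1$ and $q=1-M_1^2/M_2\in[0,1)$. Then
$$\mathbb EZ=h(1-q),\qquad\mathbb EZ^2=h^2(1-q),\qquad\operatorname{Var}Z=h^2q(1-q).$$
Parts 1 and 2 of Lemma 2 become $h^2q(1-q)\le\frac13$ and $hq\le\frac19+\frac89q$. Hence $h\le\Theta(q)$ whenever $q>0$, where $\Theta$ is the continuous decreasing function
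$$\Theta(q)=\begin{cases}\big(3q(1-q)\big)^{-1/2}, & 0<q\le\frac14,\\[2pt] \frac89+\frac1{9q}, & \frac14\le q\le1.\end{cases}$$

Now let $z$ vary. We have $dh/dz=1/(1-q)$. Also $h\to0$ as $z\downarrow\max f$, and $h-z\to-\mathbb Ef$ as $z\to\infty$. Using $h$ as the parameter,
$$\max f-\mathbb Ef=\int_0^\infty\Big(1-\frac{dz}{dh}\Big)dh=\int_0^\infty q\,dh .$$
For each $a\in(0,1)$, the set where $q>a$ lies in $(0,\Theta(a)]$. The last integral is therefore at most
$$\int_0^1\Theta(a)\,da=\frac{\pi}{3\sqrt3}+\frac23+\frac{\ln4}9=1.425\ldots\qquad∎$$

**Proposition 1.** *If (4) holds and $y_1,\dots,y_m\in\mathbb R^d$ are not all equal, then*
$$\sum_{i<j}\big(1-|1-\delta_{ij}|\big)\,\|y_i-y_j\|>0. \tag{7}$$

*Proof.* Split $\{1,\dots,m\}$ into nonempty sets $\mathcal A$ and $\mathcal B$ with $|\mathcal B|\ge m/2$. We claim that every $i\in\mathcal A$ satisfies
$$\sum_{j\in\mathcal B}|1-\delta_{ij}|<|\mathcal B|.$$
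This is clear if $\delta_{ij}<2$ for all $j$. Otherwise, the 1-Lipschitz function $f_j=\delta_{ij}$ has minimum $0$ and maximum at least $2$. Lemma 3, applied to $f$ and to $-f$, gives $0.57<\mathbb Ef<1.43$. Taking $g=f$ in (4) shows that $f$ satisfies (5) under the uniform distribution. The claim now follows from part 3 of Lemma 2.

Summing over $i\in\mathcal A$ proves (7) when $y$ is the indicator of a set. For scalar $y$, integrate this case over the level sets of $y$. For vector $y$, apply the scalar case to $\theta^{\mathsf T}y_i$ and average over unit vectors $\theta$. The average of $|\theta^{\mathsf T}w|$ is a positive constant times $\|w\|$. ∎

### B. Instability of shrinking clusters

When the agents of a set $\mathcal S$ are close together, they all see nearly the same bearing to each outside agent. Their relative motion is then governed by
$$\psi_{\mathcal S}(x)=\varphi_{\mathcal S}(x)-\sum_{i\in\mathcal S}b_i^{\mathsf T}(x_i-\bar x_{\mathcal S}),\qquad\varphi_{\mathcal S}(x)=\sum_{\{i,j\}\subseteq\mathcal S}d_{ij}.$$
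The next lemma says that the outside agents tend to pull such a group apart.

**Lemma 4.** *If $|\mathcal S|\ge2$, then $\psi_{\mathcal S}(x^*)\le0$, with strict inequality when $\mathcal S\ne\mathcal V$.*

*Proof.* The terms of $b_i$ that come from inside $\mathcal S$ cancel $\varphi_{\mathcal S}(x^*)$. What remains is
$$-\psi_{\mathcal S}(x^*)=\frac1{|\mathcal S|}\sum_{k\notin\mathcal S}\ \sum_{\{i,j\}\subseteq\mathcal S}(u^*_{ki}-u^*_{kj})^{\mathsf T}(x^*_i-x^*_j).$$
Each summand equals $(d^*_{ki}+d^*_{kj})(1-u_{ki}^{*\mathsf T}u^*_{kj})\ge0$. If $\mathcal S\neq\mathcal V$ and all summands vanish, then the points of $\mathcal S$ lie on a ray from each outside point. The target would then be collinear. ∎

**Proposition 2.** *Let $|\mathcal S|\ge2$, and regard $\psi_{\mathcal S}$ as a function on the configurations of $\mathcal S$ with centroid zero. If $\xi$ has distinct points and $\nabla\psi_{\mathcal S}(\xi)=\xi$, then $I-\nabla^2\psi_{\mathcal S}(\xi)$ has at least two positive eigenvalues.*

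*Proof.* Let $m=|\mathcal S|$, let $d_{ij}$ and $u_{ij}$ refer to $\xi$, and put $\delta_{ij}=d_{ij}/m$. Since $\xi$ has centroid zero, $\xi_i=\sum_{j\ne i}\delta_{ij}u_{ji}$. The equation $\nabla\psi_{\mathcal S}(\xi)=\xi$ thus reads
$$b_i-\bar b_{\mathcal S}=\sum_{j\in\mathcal S\setminus\{i\}}(1-\delta_{ij})u_{ji}.$$
With Lemma 4, this gives
$$0\ge\psi_{\mathcal S}(x^*)=\sum_{i<j}\big(d^*_{ij}-(1-\delta_{ij})u_{ij}^{\mathsf T}(x^*_j-x^*_i)\big)\ge\sum_{i<j}\big(1-|1-\delta_{ij}|\big)d^*_{ij}.$$
By Proposition 1, condition (4) fails for some $g$, which we may take with mean zero. Then $\sum_{i<j}(g_i-g_j)^2=m\|g\|^2$, and so
$$\sum_{i<j}\frac{(g_i-g_j)^2}{d_{ij}}<\|g\|^2 .$$

Because $d\ge2$, there is a unit vector $v$ orthogonal to $\sum_ig_i\xi_i$. The configuration $y_i=g_iv$ has centroid zero, is orthogonal to $\xi$, and satisfies
$$y^{\mathsf T}\nabla^2\psi_{\mathcal S}(\xi)\,y=\sum_{i<j}\frac{(g_i-g_j)^2}{d_{ij}}\,v^{\mathsf T}P(u_{ij})v<\|y\|^2 .$$
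Homogeneity gives $\nabla^2\psi_{\mathcal S}(\xi)\,\xi=0$. Hence $I-\nabla^2\psi_{\mathcal S}(\xi)$ is positive definite on the span of $\xi$ and $y$. ∎

The direction $\xi$ only corresponds to a change of the collision time. The second direction is the actual instability.

### C. Almost global convergence

We need two classical results.

The first is the Łojasiewicz inequality (see [15]). If $V$ is analytic near $p$, then $\|\nabla V\|\ge c\,|V-V(p)|^{\theta}$ near $p$, for some $c>0$ and $\theta\in(0,1)$.

The second is the center-stable manifold theorem [16, Thm. III.7], applied to the time-one map of a smooth vector field on an open subset of $\mathbb R^N$. Suppose the Jacobian at an equilibrium $p$ has at least two eigenvalues with positive real part. Then there are an open ball $B_p$ around $p$ and a $C^1$ manifold $M_p$, of dimension at most $N-2$, that contains every point whose forward orbit stays in $B_p$.

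**Theorem 1.** *Let $\mathcal G$ be complete, let $d\ge2$, and let $x^*$ be a non-collinear target. For almost every initial condition, the solution of (1) never collides and converges to a configuration similar to $x^*$.*

*Proof.* By Lemma 1, it suffices to show that the colliding solutions start in a null set. Consider a solution that starts in $\Omega$ and first collides at time $t_c$.

*Step 1: rescaling.* Partition $\mathcal V$ into the classes $\mathcal S_1,\dots,\mathcal S_k$ of agents that coincide at $t_c$. Let $\mathcal Z$ be the space of configurations that are constant on each class, and let $\Pi$ be the orthogonal projector onto $\mathcal Z^\perp$. Write $\varphi=\varphi_{\rm in}+\varphi_{\rm out}$, where $\varphi_{\rm in}=\sum_l\varphi_{\mathcal S_l}$.

The function $\varphi_{\rm out}$ is analytic near $x(t_c)$. Since the graph is complete, $\Pi\nabla\varphi_{\rm out}(z)=0$ for all $z\in\mathcal Z$ near $x(t_c)$.

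Put $\sigma=t_c-t=e^{-\tau}$, and write $x=z+\sigma\xi$ with $z\in\mathcal Z$ and $\xi\in\mathcal Z^\perp$. On $\mathcal Z^\perp$, define $W(\xi)=\sum_l\psi_{\mathcal S_l}(\xi)-\frac12\|\xi\|^2$. With primes denoting $d/d\tau$, equation (1) becomes
$$\begin{aligned}\xi'&=-\nabla W(\xi)-\Pi\nabla\varphi_{\rm out}(z+\sigma\xi),\\ z'&=\sigma(I-\Pi)\big(b-\nabla\varphi_{\rm out}(z+\sigma\xi)\big),\\ \sigma'&=-\sigma .\end{aligned} \tag{8}$$
This is an autonomous system in dimension $nd+1$. It depends on the partition, but not on $t_c$.

Speeds are bounded and $\Pi x(t_c)=0$, so $\xi$ is bounded. For large $\tau$, the last term in the first equation therefore has norm at most $C\sigma$, for some $C\ge1$. The bounded function $V=W(\xi)+\frac12C^2\sigma^2$ satisfies
$$V'\le-\tfrac12\big(\|\nabla W\|^2+C^2\sigma^2\big). \tag{9}$$
Consequently there are times $\tau_r\to\infty$ along which $\nabla W(\xi)\to0$ and $\xi$ tends to a limit $\xi^0$.

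*Step 2: agents of one class are distinct in $\xi^0$.* Suppose not. Let $\mathcal S\subseteq\mathcal S_l$ be a maximal set of at least two agents of one class that coincide in $\xi^0$.

If $\mathcal S=\mathcal V$, the solution collapses and $\xi^0=0$. This contradicts the bound $\|\xi\|\ge\kappa$ of Lemma 1.

Otherwise, let $y_i=x^*_i-\bar x^*_{\mathcal S}$ for $i\in\mathcal S$, and $y_i=0$ elsewhere. Then $y\in\mathcal Z^\perp$ and
$$y^{\mathsf T}\nabla W(\xi)=y^{\mathsf T}\nabla\varphi_{\mathcal S}(\xi)-b^{\mathsf T}y+\sum_{i\in\mathcal S}y_i^{\mathsf T}\Big(\sum_{j\in\mathcal S_l\setminus\mathcal S}u_{ji}-\xi_i\Big).$$
The first term is at most $\varphi_{\mathcal S}(x^*)$. Along $\tau_r$, the vector in parentheses has a limit that does not depend on $i\in\mathcal S$. Since $\sum_iy_i=0$, the last sum tends to zero. We obtain $0\le\psi_{\mathcal S}(x^*)$, which contradicts Lemma 4.

*Step 3: $\xi$ converges.* By Step 2, $V$ is analytic near $(\xi^0,0)$ and $\nabla W(\xi^0)=0$. Along the solution, $V$ decreases strictly to $V_0=V(\xi^0,0)$.

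Both $\|\nabla V\|$ and $\|(\xi',\sigma')\|$ are bounded by a constant times $\|\nabla W\|+\sigma$. By (9) and the Łojasiewicz inequality, there are a neighborhood of $(\xi^0,0)$ and a constant $c'>0$ such that, in this neighborhood,
$$-\frac{d}{d\tau}(V-V_0)^{1-\theta}\ge c'\,\|(\xi',\sigma')\|.$$
The length traveled after $\tau_r$ without leaving the neighborhood therefore tends to zero as $r\to\infty$. So for large $r$ the curve never leaves, and $\xi\to\xi^0$.

*Step 4: counting dimensions.* The solution of (8) converges to the equilibrium $p=(\xi^0,x(t_c),0)$, near which (8) is smooth. The Jacobian at $p$ is block triangular, with diagonal blocks $-\nabla^2W(\xi^0)$, $0$ and $-1$. Some class has at least two agents, and on that class $\nabla\psi_{\mathcal S_l}(\xi^0)=\xi^0$. By Proposition 2, the Jacobian has at least two positive eigenvalues. Thus $\dim M_p\le nd-1$.

There are finitely many partitions. For each of them, countably many of the balls $B_p$ cover all the equilibria that arise in this way. Let $M\subset\mathbb R^{nd}$ be the union of the images of the corresponding manifolds $M_p$ under the smooth map $(\xi,z,\sigma)\mapsto z+\sigma\xi$. This is a null set.

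Every colliding solution, once rescaled, eventually stays in one of the chosen balls. Hence $x(t)\in M$ for all $t<t_c$ close to $t_c$, and in particular for some rational $t$. For fixed $t$, the map $x(0)\mapsto x(t)$ is a diffeomorphism on the open set of initial conditions with no collision in $[0,t]$. The colliding initial conditions therefore lie in a countable union of null sets. ∎

**Remark 1.** The exceptional set cannot be dropped. If $x^*$ is a regular polygon centered at the origin, the solution that starts at $-x^*$ collapses along a straight line.

## IV. NON-COMPLETE GRAPHS

When an edge is missing, two nearby agents need not sense the same neighbors, and the rest of the formation can push them together. We first show that this causes collisions, and then that it can cause collapse.

### A. Collisions

**Proposition 3.** *Let $\mathcal G$ be connected and not complete. There is a nonempty open set of targets, for each of which a nonempty open set of initial conditions in $\Omega$ leads to a collision.*

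*Proof.* Choose edges $\{i,j\}$ and $\{j,k\}$ with $i\ne k$ and $\{i,k\}\notin\mathcal E$. Take a configuration $y$ with $y_i=y_j$ and otherwise generic, and let $e$ be its bearing from $j$ to $k$. Let $y'$ be obtained from $y$ by reflecting agent $k$ through $y_j$. Under (1),
$$\dot x_j-\dot x_i=-2u_{ij}+\Big[2u^*_{ij}+\sum_{l\in\mathcal N_j\setminus\{i\}}(u_{jl}-u^*_{jl})-\sum_{l\in\mathcal N_i\setminus\{j\}}(u_{il}-u^*_{il})\Big].$$

Take $x^*$ close to $y$ with $u^*_{ij}$ close to $e$, and take $x$ close to $y'$. Then $u_{jk}-u^*_{jk}$ is close to $-2e$, and every other summand is close to zero. The bracket has norm less than 1, so $\dot d_{ij}\le-1$ near $y'$. Since speeds are bounded, solutions that start close enough to $y'$ collide before they can leave this neighborhood. ∎

### B. Collapse

We look for two clusters of coincident agents that hold together while they approach each other. The next lemma gives a certificate for this behavior and shows that it survives perturbation. The vectors $u^*_{ij}=-u^*_{ji}$ in it are arbitrary unit vectors on the edges, not necessarily the bearings of a target.

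**Lemma 5.** *Let $\mathcal V$ be partitioned into sets $\mathcal S$ and $\mathcal T$ that induce connected graphs and are joined by $m$ edges. Suppose there are a unit vector $u$, a number $\gamma\in(0,m)$, and vectors $v_{ij}=-v_{ji}$ on the edges with these properties:*

- *$v_{ij}=u$ when $i\in\mathcal S$ and $j\in\mathcal T$;*
- *$\|v_{ij}\|<1$ on the edges inside $\mathcal S$ and inside $\mathcal T$;*
- *the balance equations hold:*

$$\sum_{j\in\mathcal N_i}(v_{ij}-u^*_{ij})=\begin{cases}\gamma u/|\mathcal S|,& i\in\mathcal S,\\ -\gamma u/|\mathcal T|,& i\in\mathcal T.\end{cases} \tag{10}$$

*Let $\hat x\in\mathbb S$ be constant on $\mathcal S$ and on $\mathcal T$, with bearing $u$ from $\mathcal S$ to $\mathcal T$. Then $\hat x$ has a neighborhood $U\subset\mathbb S$ with the following property. For every target whose bearings are close enough to the $u^*_{ij}$, every solution that starts in $\mathcal J+\{sy:s>0,\ y\in U\}$ collapses.*

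*Proof.* Define $\psi$ by the sum in (2). For $x\in\mathbb S$, let $\Delta=\bar x_{\mathcal T}-\bar x_{\mathcal S}$, and let $p$ be the vector of deviations of the agents from the centroids of their own sets. Then $\|\Delta\|=\ell\sqrt{1-\|p\|^2}$, where $\ell^2=n/(|\mathcal S||\mathcal T|)$. By (10),
$$\psi(x)=\gamma\,u^{\mathsf T}\Delta+\sum_{\{i,j\}\in\mathcal E}\big(d_{ij}-v_{ij}^{\mathsf T}(x_j-x_i)\big).$$

The edges inside $\mathcal S$ and $\mathcal T$ contribute at least $c\|p\|$ for some $c>0$, because both sets induce connected graphs. The gradient of $r\mapsto\|r\|-u^{\mathsf T}r$ vanishes at $r=\ell u$. So the other edges contribute $m(\|\Delta\|-u^{\mathsf T}\Delta)+o(\|p\|)$ as $x\to\hat x$. Near $\hat x$ we obtain
$$\psi(x)\ge\gamma\ell+(m-\gamma)\big(\|\Delta\|-u^{\mathsf T}\Delta\big)+\tfrac c2\|p\|.$$
Thus $\hat x$ is a strict local minimum of $\psi$ on $\mathbb S$, with value $\gamma\ell>0$.

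Choose a small closed ball $B\subset\mathbb S$ around $\hat x$ and a number $\beta\in(0,\gamma\ell/2)$ such that $\psi\ge\gamma\ell$ on $B$ and $\psi\ge\gamma\ell+3\beta$ on its boundary. Let $U=\{y\in B:\psi(y)<\gamma\ell+\beta\}$.

If the bearings of a target are close enough to the $u^*_{ij}$, its potential $\tilde\psi$ is within $\beta$ of $\psi$ on $\mathbb S$. Take a solution with centroid zero and $x/\|x\|\in U$ initially. By Lemma 1, $\tilde\psi(x/\|x\|)$ stays below $\gamma\ell+2\beta$, so $x/\|x\|$ never reaches the boundary of $B$. Therefore $\frac{d}{dt}\|x\|\le-\gamma\ell/2$ until $x=0$. ∎

The following lemma selects the two clusters.

**Lemma 6.** *Let $\mathcal G$ be 2-connected, and neither complete nor a cycle. Then $\mathcal V$ has a partition into $\mathcal S$ and $\mathcal T$ such that:*

1. *$\mathcal G[\mathcal S]$ is 2-connected, and some $a\in\mathcal S$ has no neighbor in $\mathcal T$;*
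2. *$\mathcal T$ is a single vertex, or a path $t_1,\dots,t_k$ of vertices of degree two whose ends are attached to distinct vertices $p,q\in\mathcal S$.*

*Proof.* Suppose first that some vertex $z$ is adjacent to all others. Then $\mathcal G-z$ is connected and not complete. Let $a$ and $t$ realize its diameter. They are not adjacent, and $\mathcal G-z-t$ is connected with at least two vertices. Hence $\mathcal G-t$ is 2-connected, and we take $\mathcal T=\{t\}$.

Now suppose there is no such vertex. A shortest cycle of $\mathcal G$ is induced and is not all of $\mathcal G$. So we can choose a maximal proper subset $\mathcal S$ that induces a 2-connected graph. Since $\mathcal G$ is 2-connected, there is a path $p,t_1,\dots,t_k,q$ with $k\ge1$, with distinct ends in $\mathcal S$ and all $t_l$ outside $\mathcal S$. Take a shortest one. Adding it to $\mathcal S$ preserves 2-connectivity, so $\mathcal T=\{t_1,\dots,t_k\}$ is the whole complement of $\mathcal S$.

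If $k=1$, let $a$ be a non-neighbor of $t_1$. If $k\ge2$, any further edge at some $t_l$ would give a shorter path of the same kind. So all $t_l$ have degree two, and any $a\in\mathcal S\setminus\{p,q\}$ will do. ∎

In the construction below, agent $a$ is far away in the target. Since $a$ does not sense $\mathcal T$, the rest of $\mathcal S$ runs into it. The resulting push is of order $\epsilon^2$, but it allows a compression of order $\epsilon$, and this holds $\mathcal S$ together.

**Theorem 2.** *Let $\mathcal G$ be 2-connected, and neither complete nor a cycle, and let $d\ge2$. For every $\rho>0$ there is a nonempty open set of targets with the following property. For each of them, there is a nonempty open set of initial conditions in $\Omega$ that satisfy $\|u_{ij}-u^*_{ij}\|<\rho$ on every edge and whose solutions collapse.*

*Proof.* Take $\mathcal S$, $\mathcal T$ and $a$ from Lemma 6. Put $\mathcal W=\mathcal S\setminus\{a\}$, which induces a connected graph containing $\mathcal N_a$. Let $\mathcal R\subseteq\mathcal W$ be the set of vertices with a neighbor in $\mathcal T$. Each has exactly one such neighbor, so $m=|\mathcal R|\ge2$. We build the certificate of Lemma 5 in a coordinate plane, writing $w_{ij}=v_{ij}-u^*_{ij}$.

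*Step 1: a flow on $\mathcal W$.* Given an edge of a 2-connected graph, the vertices can be ordered so that the ends of this edge come first and last, and every other vertex has an earlier and a later neighbor [17]. Apply this to $\mathcal G[\mathcal S]$ with $a$ first, and label $\mathcal W$ as $1,\dots,|\mathcal W|$ in this order.

Every vertex of $\mathcal W\setminus\mathcal N_a$ has a smaller and a larger neighbor in $\mathcal W$. So each edge of $\mathcal G[\mathcal W]$ extends to an increasing path in $\mathcal W$ with both ends in $\mathcal N_a$. Adding unit flows along these paths gives numbers $\phi_{ij}=-\phi_{ji}$ on the edges of $\mathcal G[\mathcal W]$, with $\phi_{ij}\ge1$ for $i<j$. The sums $c_i=\sum_j\phi_{ij}$ vanish outside $\mathcal N_a$ and add up to zero.

*Step 2: the desired bearings.* Let $\epsilon>0$ be small. Place $i\in\mathcal W$ at $(i,0)$, all of $\mathcal T$ at $(n,\epsilon)$, and $a$ at infinity in the direction $e=(1,1)/\sqrt2$. Thus $u^*_{ij}=(1,0)$ for $i<j$ in $\mathcal W$, and $u^*_{ia}=e$. For $i\in\mathcal R$, the desired bearing $u^*_i$ toward $\mathcal T$ has angle $\theta_i=\arctan\frac{\epsilon}{n-i}$.

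Let $u$ be the unit vector along $\sum_{i\in\mathcal R}u_i^*$, and let $\theta$ be its angle. Put $f_i=u-u_i^*$ for $i\in\mathcal R$, and $f_i=0$ otherwise. Then
$$f_i=\big(O(\epsilon^2),O(\epsilon)\big),\qquad\sum_if_i=\gamma u,\qquad\gamma=\sum_{i\in\mathcal R}\big(1-\cos(\theta_i-\theta)\big).$$
The numbers $1/(n-i)$ are distinct, so $\gamma=\gamma_0\epsilon^2+O(\epsilon^4)$ with $\gamma_0>0$. In particular, $0<\gamma<m$ for small $\epsilon$.

*Step 3: the edges at $a$.* For $i\in\mathcal N_a$, set
$$w_{ia}=-\frac{\gamma}{|\mathcal N_a||\mathcal S|}\,u+\alpha\epsilon c_i\,(1,-1),$$
and let $w_{ia}=0$ for the other $i\in\mathcal W$. Then (10) holds at $a$. For $i\in\mathcal N_a$,
$$\|e+w_{ia}\|^2=1-\Big(\frac{\sqrt2\,\gamma_0}{|\mathcal N_a||\mathcal S|}-2\alpha^2c_i^2\Big)\epsilon^2+O(\epsilon^3).$$
Fix $\alpha>0$, independent of $\epsilon$, so that all these parentheses are positive. Then $\|v_{ia}\|<1$ for small $\epsilon$.

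*Step 4: the edges inside $\mathcal W$.* For $i\in\mathcal W$, define
$$r_i=\frac{\gamma}{|\mathcal S|}u-f_i-w_{ia}+\alpha\epsilon c_i\,(1,0).$$
These vectors add up to zero. The terms of order $\epsilon$ cancel in the first coordinate, so $r_i=(O(\epsilon^2),O(\epsilon))$. Routing them along a fixed spanning tree of $\mathcal G[\mathcal W]$ gives vectors $w'_{ij}=-w'_{ji}$ of the same orders, with $\sum_jw'_{ij}=r_i$.

Set $w_{ij}=-\alpha\epsilon\phi_{ij}(1,0)+w'_{ij}$. Then (10) holds on $\mathcal W$. For an edge with $i<j$ and small $\epsilon$,
$$\|v_{ij}\|^2=1-2\alpha\epsilon\phi_{ij}+O(\epsilon^2)<1 .$$

*Step 5: the edges inside $\mathcal T$.* If $\mathcal T$ is a single vertex, (10) holds there because $\sum_if_i=\gamma u$. Otherwise $\mathcal R=\{p,q\}$, and we set
$$w_{t_lt_{l+1}}=f_p-\frac{l\gamma}{k}\,u,\qquad 1\le l<k.$$
This gives (10) on $\mathcal T$. These vectors are $O(\epsilon)$, and they are nonzero because $\theta_p\ne\theta$. The desired bearings on these edges are still free, and we choose $u^*_{t_lt_{l+1}}=-w_{t_lt_{l+1}}/\|w_{t_lt_{l+1}}\|$. Then $\|v_{t_lt_{l+1}}\|=1-\|w_{t_lt_{l+1}}\|<1$.

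*Step 6: realization.* Fix $\epsilon$ small enough for all the above, and so that $\|f_i\|<\rho/2$ for all $i$. Keep $\mathcal W$ in place, and put
$$x^*_a=Le,\qquad x^*_{t_1}=(n,\epsilon),\qquad x^*_{t_{l+1}}=x^*_{t_l}+u^*_{t_lt_{l+1}}/L.$$
As $L\to\infty$, the bearings of this configuration tend to the chosen unit vectors. For large $L$, Lemma 5 therefore applies to all targets in a small neighborhood of it in $\mathbb R^{nd}$.

For such a target, replace the two clusters of $\hat x$ by very small copies of the target restricted to $\mathcal S$ and to $\mathcal T$. The resulting configuration lies in $\Omega$ and in the collapsing cone of Lemma 5. Its bearing errors are zero inside $\mathcal S$ and $\mathcal T$, and smaller than $\rho$ on the other edges. All of these requirements hold on a neighborhood of it, with errors below $\rho$ on every edge. ∎

Combining the two theorems gives the classification.

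**Corollary 1.** *Suppose $\mathcal G$ has a rigid target in $\mathbb R^d$. If $d\ge3$, suppose also that $\mathcal G$ is not a cycle of length $4,\dots,d+1$. Then (1) converges almost globally for every rigid target if and only if $\mathcal G$ is complete.*

*Proof.* Sufficiency is Theorem 1. If $\mathcal G$ is not complete, the facts in Section II-B show that it is 2-connected and not a cycle. Almost every target in the open set of Theorem 2 is then rigid. ∎

## V. NUMERICAL EXAMPLE

The smallest graph covered by Theorem 2 is the complete graph on four vertices without the edge $\{3,4\}$. Consider the rigid planar target
$$x_1^*=(-30,3),\quad x_2^*=(-10,-1),\quad x_3^*=(600,800),\quad x_4^*=(0,0).$$
Take $\mathcal S=\{1,2,3\}$, $\mathcal T=\{4\}$, $u=(1,0)$ and $\gamma=2-20/\sqrt{101}$. With $h=(0.0237,-0.0184)$, the vectors
$$w_{12}=\big(0,-1/\sqrt{101}\big)-h,\qquad w_{13}=-\tfrac\gamma6u+h,\qquad w_{23}=-\tfrac\gamma6u-h$$
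satisfy (10) exactly. The values of $\|u^*_{ij}+w_{ij}\|^2$ are, to four decimals, $0.9925$, $0.9993$ and $0.9995$. All are below 1, so Lemma 5 applies.

Start agents 1, 2 and 3 in a sufficiently small copy of their target triangle, with agent 4 at unit distance to their right. Three of the five bearings are then exact, and the other two are wrong by less than $6^\circ$. Nevertheless, this solution and all nearby ones collapse. If the edge $\{3,4\}$ is added, Theorem 1 shows that almost every solution reaches the same target shape without a collision.

## VI. CONCLUSIONS

With all-to-all sensing and a non-collinear target, the bearing-only gradient controller needs neither leaders nor a no-collision assumption, apart from a null set of initial conditions. In the plane, no other graph with a rigid formation guarantees almost global convergence for all rigid targets.

Two questions remain. We have not decided the rigid cycles in dimension $d\ge3$; in $\mathbb R^3$ the only such case is the 4-cycle. Also, the collapsing targets that we construct are strongly elongated, and it would be useful to know which targets are safe on a given sparse graph.
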